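# The Price of Canonical Byte-Pair Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model over byte-pair encodings can be kept from emitting noncanonical token strings by masking its output layer, or it can be left to learn the constraint. Vieira et al. (2025) suggested that the mask frees capacity for modeling text. We determine how much output-layer capacity it can free. With $V$ tokens and a softmax of width $d$, the worst-case price of going without the mask is of order $\min\{1,V/d^2\}$ nats per token.

With the mask, every finite-state source is represented at a width that does not depend on the tokenizer. Without it, $d$ further dimensions leave an excess loss of $O(V/d^2)$, and a similar bound holds for arbitrary models and sources. Conversely, there are memoryless sources and tokenizers on which every softmax of width $d$ loses this much, whatever its backbone and however large its logits. The bounds match up to constants when $d=O(\sqrt V)$ or $V^{1/2+\eta}\le d\ll V$, and up to a factor $\sqrt{\log(d^2/V)}$ in between. We also exhibit trained tokenizers for which every near-optimal model of a given width must place mass $\Theta(V/d^2)$ on noncanonical tokens.

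## 1 Introduction

Byte-pair encoding (BPE; Gage, 1994; Sennrich et al., 2016) assigns each character string one token string, its *canonical* encoding. A token-level language model therefore has two things to learn: which texts are likely, and which token strings the encoder can produce. Vieira et al. (2025) showed that the second is a constraint on adjacent tokens, and proposed a *canonicalized architecture* that enforces it with a mask. They proved that masking a fixed model cannot hurt. They also argued that a model trained with the mask could put the freed parameters to better use. Their fine-tuning gains were small, and they left open whether training from scratch would gain more.

This is a question about the best model in each architecture. We study it for the resource on which the mask acts directly: the width $d$ of the softmax output layer.

**Pricing the constraint.** There are two ways to supply canonicality.

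- Canonicality by masking (§3): the constraint is built in. Tokenization then adds nothing to the width that a finite-state source requires.
- Canonicality by width (§4): the constraint is stored in the logits. A typical $V\times V$ Boolean matrix needs rank $\Theta(V)$ even to get its signs right (Alon et al., 1985). For BPE we show that about $\sqrt{V/\epsilon}$ dimensions give excess loss $\epsilon$.

Our contributions are as follows.

- For every merge list, source and model, we construct a rank-$d$ logit correction that recovers the mask's benefit up to an error that is nearly linear in $V/d^2$ (Theorem 1). For finite-state sources the error is $O(V/d^2)$ (Theorem 2).
- We prove that this rate cannot be improved, even for tokenizers produced by ordinary BPE training. On these instances, noncanonical mass is unavoidable for near-optimal models (Theorem 3).
- We combine the bounds into a worst-case law for the gap between the two architectures (Theorem 4).

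The closest earlier results concern the softmax bottleneck (Yang et al., 2018). For distributions supported on at most $k$ tokens, Kim (2026) gives widths $k-1$ with a mask and $2k$ without one; see also Zucchet et al. (2026). BPE permits almost every token in a typical context, so these results give no bound below $V$.

## 2 Preliminaries

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $C$ denotes an absolute constant.

### 2.1 Byte-Pair Encoding

Let $\Sigma$ be the character alphabet, $\Delta$ the token alphabet, and $\mathcal M$ the **merge list**. The **rank** of a merge is its position in $\mathcal M$, starting at $1$. The encoder $\tau:\Sigma^*\to\Delta^*$ repeatedly performs the available merge of lowest rank, choosing the leftmost occurrence. The decoder $\kappa$ concatenates tokens.

Like Vieira et al., we assume that each token encodes to itself, and we allow the merges to be listed in any order. We set

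$$V=|\Sigma|+|\mathcal M|,\qquad \epsilon=\min\{1,V/d^2\}.$$

When each merge creates a new token, $V$ is the vocabulary size.

### 2.2 Tokenized Language Models

A **source** is a distribution $p_\Sigma$ on $\Sigma^*$ with finite expected length. It has **$s$ states** if the conditional law of the remaining characters, given a prefix, takes at most $s$ values. A **memoryless** source has one state.

Let $p^\star$ be the law of $\tau(\boldsymbol\sigma)$ for $\boldsymbol\sigma\sim p_\Sigma$, and let an arrow denote prefix probability. Define

$$T=\mathbb E\big[|\tau(\boldsymbol\sigma)|+1\big],\qquad \nu(\boldsymbol\delta)=\overrightarrow{p^\star}(\boldsymbol\delta)/T,\qquad L=\mathbb E\big[|\boldsymbol\sigma|+1\big]/T .$$

Thus $\nu$ is the distribution of contexts and $L$ is the **mean token length**.

A **model** $q$ assigns each context a distribution on $\Delta\cup\{\mathrm{EOS}\}$. Its **excess loss** per token is

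$$\mathcal E(q)=\mathbb E_{\boldsymbol\delta\sim\nu}\,\mathrm{KL}\big(p^\star(\cdot\mid\boldsymbol\delta)\,\|\,q(\cdot\mid\boldsymbol\delta)\big).$$

### 2.3 Canonicality

A token string is **canonical** if it lies in the image of $\tau$. We use the **bigram test** (Vieira et al., 2025, Theorem 1): a string is canonical exactly when each of its bigrams is.

Let $B(\boldsymbol\delta,y)=0$ if the last token of $\boldsymbol\delta$ forms a noncanonical bigram with $y$. Let $B(\boldsymbol\delta,y)=1$ otherwise, including when $\boldsymbol\delta$ is empty or $y=\mathrm{EOS}$. The **canonical mass** and the **local canonicalization** of $q$ are

$$w_q(\boldsymbol\delta)=\sum_y q(y\mid\boldsymbol\delta)B(\boldsymbol\delta,y),\qquad \ell_q(y\mid\boldsymbol\delta)=\frac{q(y\mid\boldsymbol\delta)B(\boldsymbol\delta,y)}{w_q(\boldsymbol\delta)}.$$

The **gain** is $G(q)=\mathbb E_\nu[-\log w_q]$, and the **leak** is $\mathrm{Leak}(q)=\mathbb E_\nu[1-w_q]$. The definitions give

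$$\mathcal E(q)=\mathcal E(\ell_q)+G(q),\qquad \mathrm{Leak}(q)\le G(q)\le\mathcal E(q).\tag{1}$$

### 2.4 Architectures

**Definition 1.** A **softmax model of width $d$** has the form

$$q(y\mid\boldsymbol\delta)\propto\exp\big(e_0(y)+\langle h(\boldsymbol\delta),e(y)\rangle\big),$$

where $e_0(y)\in\mathbb R$ and $h(\boldsymbol\delta),e(y)\in\mathbb R^d$ are arbitrary. With infima taken over such models, set

$$\mathcal E_d=\inf_q\mathcal E(q),\qquad \mathcal E_d^{\mathrm{can}}=\inf_q\mathcal E(\ell_q).$$

The **price of canonicality** is $\mathcal E_d-\mathcal E_d^{\mathrm{can}}$.

Since $h$ is unrestricted, lower bounds on $\mathcal E_d$ apply to transformers of any depth.

## 3 Canonicality by Masking

**Definition 2.** Given a context $\boldsymbol\delta$, draw a string $\kappa(\boldsymbol\delta)\boldsymbol\sigma'$ from the source conditioned on the character prefix $\kappa(\boldsymbol\delta)$. The **restart model** $\rho(\cdot\mid\boldsymbol\delta)$ is the law of the first token of $\tau(\boldsymbol\sigma')$, or of $\mathrm{EOS}$ when $\boldsymbol\sigma'$ is empty.

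The restart model ignores how the context was segmented. The mask supplies exactly what it misses.

**Proposition 1.** For every source, $\ell_\rho(\cdot\mid\boldsymbol\delta)=p^\star(\cdot\mid\boldsymbol\delta)$ whenever $\nu(\boldsymbol\delta)>0$, and $\mathbb E_\nu[1/w_\rho]\le L$. For an $s$-state source,

$$\mathcal E^{\mathrm{can}}_{s-1}=0\qquad\text{and}\qquad\mathcal E_{s-1}\le\log L .$$

Proof: See App. C.

In particular, a canonicalized unigram model is exact for every memoryless source and every merge list. The proposition is elementary. It is related to the preservation of the Markov property under pair substitution (Grassberger, 2002) and to the token-to-byte identities of Phan et al. (2025).

## 4 Canonicality by Width

### 4.1 Guarantees for Arbitrary Models

**Theorem 1.** Fix any merge list, any source, any model $p$ with $\mathcal E(p)<\infty$, and any $d\ge1$. There are vectors $u(x),v(y)\in\{0,1\}^d$ and a scalar gate $M(\boldsymbol\delta)\ge0$ such that the model

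$$q(y\mid\boldsymbol\delta)\propto p(y\mid\boldsymbol\delta)\exp\big(-M(\boldsymbol\delta)\langle u(x),v(y)\rangle\big),$$

where $x$ is the last token of $\boldsymbol\delta$, satisfies

$$\mathcal E(q)\le\mathcal E(\ell_p)+C\epsilon\,\big(G(p)+\log(e/\epsilon)\big).$$

The gate can be made constant if $G(p)$ is replaced by $\log\mathbb E_\nu[1/w_p]$.

Proof: See App. D.1.

If $p$ has width $d_0$, then $q$ is an unmasked model of width $d_0+d$. This covers models trained from scratch with the mask. Their gain may be large, but it is at most $R+\log(V+1)$ when their logits lie in an interval of length $R$.

**Why $d^2$?** After the tokens are suitably ordered, each merge forbids one rectangle of bigrams. A rank-$O(d)$ matrix can describe these rectangles on a $d\times d$ grid, except in the cells that contain their corners. There are at most $4V$ corners and $d^2$ cells. For Theorem 1 the data may concentrate on those cells, so we resolve them by hashing at every scale. For finite-state sources the grid alone suffices.

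**Theorem 2.** For every merge list, every $s$-state source and every $d\ge1$,

$$\mathcal E_{s-1+d}\le\log\big(1+C\,sL\,V/d^2\big).$$

Proof: See App. D.1.

### 4.2 Lower Bounds for Trained Tokenizers

The **two-letter source** is uniform on the $n^2$ strings $a_ib_j$ with $i,j\in[n]$. It has three states, so $\mathcal E^{\mathrm{can}}_2=0$.

To **train $m$ merges**, draw an i.i.d. corpus of any fixed size at least $m$, conditioned on containing at least $m$ distinct strings. Then merge the most frequent pair $m$ times, breaking ties uniformly at random.

**Theorem 3.** For every $\eta\in(0,1)$ there is $c>0$ with the following property. Train $m$ merges on the two-letter source, where $n\le m\le n^{2-\eta}$ or $m=n^2/2$, and let $d=\lfloor cn\rfloor$. With probability $1-o(1)$ as $n\to\infty$, every softmax model $q$ of width $d$ satisfies:

1. $\mathcal E(q)=\Omega_\eta(\epsilon)$.
2. For every $A>0$, if $\mathcal E(q)\le A\epsilon$, then $\mathrm{Leak}(q)=\Omega_{\eta,A}(\epsilon)$.

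Proof: See App. D.5.

Here $\mathcal E_d=O(\epsilon)$ by Proposition 1 and Theorem 2. Hence every model within a constant factor of the optimum has leak $\Theta(\epsilon)$. More data or better optimization cannot remove it.

**Why is a rank bound not enough?** A model may give forbidden tokens arbitrarily negative logits at no cost, and it pays only linearly for suppressing permitted ones. Small loss therefore does not place its logits near any fixed matrix. Counting the sign patterns of rank-$d$ matrices avoids this difficulty but works only for $d=O(\sqrt V)$. Beyond that point the model has far more parameters than there are merges. We prove that the low-rank matrices with small loss nevertheless have short descriptions.

## 5 The Price of Canonicality

Fix $s\ge1$ and $L_0\ge2$. Let $P(V,d)$ be the supremum of the price over all tokenizers of size at most $V$ and all $s$-state sources with $L\le L_0$.

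**Theorem 4.** There are constants $c_1,c_2>0$, depending only on $s$ and $L_0$, such that for $s\le d\le c_1V$,

$$\frac{c_1\,\epsilon}{\sqrt{\log(e/\epsilon)}}\ \le\ P(V,d)\ \le\ c_2\,\epsilon .$$

Moreover, for every $\eta\in(0,1)$ there is $c_\eta>0$ such that $P(V,d)\ge c_\eta\epsilon$ whenever $V\le d^{2-\eta}$ and $d\le c_\eta V$. Both lower bounds hold for uniform memoryless sources.

Proof: See App. D.5.

**Takeaways.** The relevant comparison is between $V$ and $d^2$. When $V\gtrsim d^2$, the mask can be worth a constant number of nats per token, even on text with no structure to learn. When $V\ll d^2$, doubling the width recovers almost all of its benefit. GPT-2 small has $V/d^2\approx0.085$, which is qualitatively consistent with the small gains that Vieira et al. observed.

## Conclusion

In the worst case, building canonicality into the output layer saves on the order of $\sqrt{V/\epsilon}$ dimensions at excess loss $\epsilon$, up to the logarithmic factors stated above. It cannot save more, however the merge list is chosen. This confirms that the canonicalized architecture frees capacity, and it identifies narrow models with large vocabularies as those with the most to gain.

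## A Limitations and Future Work

**Remaining gaps.** We have not removed the factor $\sqrt{\log(e/\epsilon)}$ in Theorem 4 when $d^2/V$ is unbounded but subpolynomial. We also do not know whether the factor $G(p)+\log(e/\epsilon)$ in Theorem 1 is necessary. Our constants are too poor for numerical predictions.

**Scope.** The results concern what an output layer can represent. They do not address optimization, backbone size or pre-tokenization. The hard sources depend on $V$ and $d$, and a particular natural-language tokenizer may be cheaper.

**Alphabet size.** The large alphabets in the lower bounds are inessential if the merge list may be chosen. Spell $a_i$ and $b_j$ as one of two markers followed by $\lceil\log_2n\rceil$ bits, and prepend at most $8n$ merges that assemble these spellings from left to right. The token distribution of the two-letter source is unchanged, and the alphabet has four characters.

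## B Low-Rank Membership Tests for BPE

### B.1 Noncanonical Bigrams as Rectangles

**Lemma 1.** There are two orderings of $\Delta$ such that the noncanonical bigrams form a union of at most $|\mathcal M|$ rectangles $I\times J$, where $I$ is an interval of the first ordering and $J$ an interval of the second.

*Proof.* The *run* on a string is the sequence of merges that the encoder performs. The priority rule gives two facts.

- (R1) Until a merge crosses an end of a substring, the merges inside that substring follow the run on the substring alone.
- (R2) Suppose a run forms a token $z$. Each merge made outside $z$ before $z$ is complete has rank at most that of the next merge inside $z$, since the latter is available.

*The orderings.* Let $t(z)$ be the largest rank in the run on $\kappa(z)$, with $t(z)=0$ for a character. For any other token, the last merge of this run joins its *left part* and its *right part*. Let $H(z)$ be the largest rank in the run after the right part is complete.

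Form a forest in which the parent of $z$ is its right part. By (R1), the path from $x$ to its root lists the tokens that are rightmost at some time in the run on $\kappa(x)$. For $a$ on this path, put $H(x,a)=\infty$ if $a=x$. Otherwise put $H(x,a)=H(z)$, where $z$ is the child of $a$ on the path.

List the forest in postorder, visiting siblings by increasing $H$. For each $a$ and each finite threshold, the tokens $x$ whose path contains $a$ and for which $H(x,a)$ exceeds the threshold form an interval. Define $H'(y,b)$ and the second ordering symmetrically, using left parts.

*The run on a bigram.* Let $f_1,f_2,\dots$ and $g_1,g_2,\dots$ be the ranks in the runs on $\kappa(x)$ and $\kappa(y)$, each followed by $\infty$. Consider the walk from $(0,0)$ that increases $i$ if $f_{i+1}\le g_{j+1}$ and increases $j$ otherwise, stopping when both ranks are infinite. By (R1), the run on $\kappa(xy)$ follows this walk until a merge crosses the boundary.

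Fix a merge $(a,b)$ of rank $k$, with $a$ on the path of $x$ and $b$ on the path of $y$. Say that $a$ is rightmost after $i$ steps for $i_0\le i\le i_1$, and $b$ is leftmost after $j$ steps for $j_0\le j\le j_1$. With empty maxima equal to $0$, (R1) and (R2) give

$$\max_{i\le i_0}f_i=t(a),\qquad \max_{i_0\le i\le i_1}f_{i+1}=H(x,a),$$

and likewise for $g$, $t(b)$ and $H'(y,b)$.

The merge *fires* if the walk visits a point of the box $[i_0,i_1]\times[j_0,j_1]$ with $f_{i+1}>k$ and $g_{j+1}\ge k$. The bigram $xy$ is noncanonical exactly when some merge fires.

*Entering the box.* There are two cases.

1. Suppose $t(a)\le t(b)$. Let $i^*$ be the first index with $f_{i^*+1}>t(b)$, so that $i^*\ge i_0$. While $j<j_0$, the walk cannot pass $i^*$. It must reach $i^*$ before making a $g$-step of rank $t(b)$. Hence it first has $j=j_0$ at $(i^*,j_0)$; if $b$ is a character, this point is $(0,0)$. The walk therefore enters the box exactly when $i^*\le i_1$, that is, when $H(x,a)>t(b)$.

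2. Suppose $t(a)>t(b)$. Let $j^*\ge j_0$ be the first index with $g_{j^*+1}\ge t(a)$. By the same argument, the walk first has $i=i_0$ at $(i_0,j^*)$. It enters the box exactly when $H'(y,b)\ge t(a)$.

In both cases, the ranks of the box skipped before entry are smaller than the corresponding maximum. The largest remaining ranks are thus still $H(x,a)$ and $H'(y,b)$.

*Firing.* Firing requires $H(x,a)>k$ and $H'(y,b)\ge k$. Conversely, suppose these hold and the walk enters the box. Starting from the entry point, take the first $i$ with $f_{i+1}>k$ and the first $j$ with $g_{j+1}\ge k$. Both lie in the box. Whichever coordinate arrives first waits for the other, so the merge fires.

Thus the merge fires exactly when $H(x,a)$ and $H'(y,b)$ pass thresholds that depend only on the merge. This is a rectangle. ∎

### B.2 A One-Sided Test of Rank $d$

**Lemma 2.** For every $d\ge1$ there are random vectors $u(x),v(y)\in\{0,1\}^d$ such that $N(x,y)=\langle u(x),v(y)\rangle$ satisfies:

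- $N(x,y)\ge1$ always, if $xy$ is noncanonical;
- $\mathbb E\,N(x,y)\le C\epsilon$, if $xy$ is canonical.

*Proof.* Let $b=\lfloor d/4\rfloor$. If $b^2<12V$, then $\epsilon=\Omega(1)$ and $N\equiv1$ suffices. Assume $b^2\ge12V$.

*Coordinates.* Place the two ends of each nonempty rectangle's row interval in the gaps between tokens. Number all ends from left to right, ordering them arbitrarily within a gap. Replace each token by the number of ends to its left, and do the same for columns.

Coordinates now lie in $[0,3V)$, and each side of a rectangle has the form $[e,e')$. On each axis, an integer is an end of at most one rectangle.

Let $I_j(x)$ be the dyadic interval of length $2^j$ containing $x$. Let $h\ge0$ be least with $2^hb\ge3V$. At most $b$ intervals are needed at level $h$. If $h\ge1$, then $2^h<6V/b\le b/2$.

*Lists.* For each row $x$ we define lists $\mathcal L_j(x)$ of level-$j$ column intervals.

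- $\mathcal L_h(x)$ contains $J$ if $\{x\}\times J$ lies in some rectangle.
- For $j<h$, $\mathcal L_j(x)$ contains $J$ if $\{x\}\times J$ lies in a rectangle that has a row end in $I_{j+1}(x)$ and whose columns do not contain the dyadic parent of $J$.

For $j<h$, at most $2^{j+1}$ rectangles qualify, and each contributes at most two intervals. Hence $|\mathcal L_j(x)|\le2^{j+2}$. Define lists $\mathcal L'_j(y)$ of row intervals symmetrically.

We claim that $xy$ is noncanonical exactly when $I_j(y)\in\mathcal L_j(x)$ or $I_j(x)\in\mathcal L'_j(y)$ for some $j\le h$. Membership in a list clearly implies noncanonicality.

Conversely, let a rectangle contain $(x,y)$. Take the largest $j\le h$ such that its rows contain $I_j(x)$ or its columns contain $I_j(y)$; level $0$ qualifies. By symmetry, assume the latter. If $j=h$, we are done. Otherwise both containments fail at level $j+1$. Then the rectangle has a row end in $I_{j+1}(x)$, and $I_j(y)\in\mathcal L_j(x)$.

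*Hashing.* Map the level-$h$ intervals injectively to $b$ buckets. For $j<h$, map the level-$j$ intervals independently and uniformly to

$$b_j=\big\lfloor \tfrac b2(\tfrac23)^{h-j}\big\rfloor\ge\tfrac b4(\tfrac23)^{h-j}$$

buckets. The inequality holds because $b/2\ge2^h$.

Use one coordinate per bucket. Let $v(y)$ mark the bucket of $I_j(y)$ at each level, and let $u(x)$ mark the buckets hit by $\mathcal L_j(x)$. Append the symmetric construction. Since $\sum_{j<h}b_j\le b$, this uses at most $4b\le d$ coordinates.

By the claim, noncanonical bigrams have $N\ge1$. For a canonical bigram only collisions contribute, so

$$\mathbb E\,N(x,y)\le2\sum_{j<h}\frac{2^{j+2}}{b_j}\le\frac{32\cdot2^h}{b}\sum_{k=1}^{h}\Big(\frac34\Big)^k\le\frac{576\,V}{b^2}.\qquad∎$$

### B.3 Connections to Earlier Tests

**Intervals.** For proper merge lists, where a token is created before any merge uses it, the firing condition reduces to the spine test of Vieira et al. (2025). Jiang and Gong (2026) turn conditions of this kind into intervals by a depth-first ordering, and we use their device.

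Improper lists require the maxima $H$ and $H'$. Under the list $(pq,a),(a,b),(p,q)$, the bigram $pqa\cdot b$ is noncanonical, although comparing the rank of $(a,b)$ with the ranks along the spines finds no conflict.

**Hashing and grids.** Each level in Lemma 2 is a Bloom filter (Bloom, 1970). The lemma can be read as a one-sided variant of a probabilistic rank bound (Alman and Williams, 2017). The grid in Theorem 2 follows the observation of Overmars and Yap (1991) that rectangles look like stripes in cells without corners.

## C Proofs for Section 3 (Canonicality by Masking)

*Proof of Proposition 1.* Let $\boldsymbol\delta$ be canonical, and suppose $\tau(\kappa(\boldsymbol\delta)\boldsymbol\sigma')=\boldsymbol\delta\boldsymbol\delta'$. By the bigram test $\boldsymbol\delta'$ is canonical, so $\boldsymbol\delta'=\tau(\boldsymbol\sigma')$.

Conversely, $\boldsymbol\delta\,\tau(\boldsymbol\sigma')$ is canonical exactly when the bigram at the junction, if any, is canonical. In that case it is the encoding of $\kappa(\boldsymbol\delta)\boldsymbol\sigma'$. Therefore

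$$\overrightarrow{p^\star}(\boldsymbol\delta)\,p^\star(y\mid\boldsymbol\delta)=\overrightarrow{p_\Sigma}(\kappa(\boldsymbol\delta))\,\rho(y\mid\boldsymbol\delta)\,B(\boldsymbol\delta,y).$$

Summing over $y$ gives $\overrightarrow{p^\star}(\boldsymbol\delta)=\overrightarrow{p_\Sigma}(\kappa(\boldsymbol\delta))\,w_\rho(\boldsymbol\delta)$, and dividing gives $\ell_\rho=p^\star$. Since $\kappa$ is injective on canonical strings,

$$\mathbb E_\nu[1/w_\rho]\le\frac1T\sum_{\boldsymbol\sigma}\overrightarrow{p_\Sigma}(\boldsymbol\sigma)=L .$$

For an $s$-state source, $\rho(\cdot\mid\boldsymbol\delta)$ takes at most $s$ values $\rho_1,\dots,\rho_s$. For $\zeta>0$, the logits $\log(\rho_i(y)+\zeta)$ define a model of width $s-1$, with the last state serving as the bias.

Its losses, with and without the mask, depend on the context only through the state and the last token. They are therefore finite sums. As $\zeta\to0$ they converge to $\mathcal E(\ell_\rho)=0$ and to $\mathcal E(\rho)=G(\rho)$. Jensen's inequality gives $G(\rho)\le\log L$. ∎

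## D Proofs for Sections 4 and 5

### D.1 Upper Bounds

*Proof of Theorem 1.* Take $N$ from Lemma 2, with $N=0$ for the empty context and for $\mathrm{EOS}$. Write $o=(1-w_p)/w_p$.

The normalizer of $q$ is at most $w_p+e^{-M}(1-w_p)$. So, whenever $p^\star(y\mid\boldsymbol\delta)>0$,

$$\log\frac{\ell_p(y\mid\boldsymbol\delta)}{q(y\mid\boldsymbol\delta)}\le MN(x,y)+e^{-M}o .$$

Choose $M=\log(1+o/\epsilon)$. Then $e^{-M}o\le\epsilon$ and $M\le\log(1/w_p)+\log(1/\epsilon)$. Averaging over the data and the hash functions gives

$$\mathbb E\big[\mathcal E(q)-\mathcal E(\ell_p)\big]\le C\epsilon\big(G(p)+\log(1/\epsilon)\big)+\epsilon .$$

Some choice of hash functions attains this bound. For a constant gate, take $M=\log(1+\mathbb E_\nu[o]/\epsilon)$. ∎

*Proof of Theorem 2.* For $d<6$, use Proposition 1. Otherwise let $k=\lfloor(d-2)/4\rfloor$. Weight the rows and columns of Lemma 1 by

$$\alpha(x)=\sum_{\boldsymbol\delta\text{ ending in }x,\ \nu(\boldsymbol\delta)>0}\frac{\nu(\boldsymbol\delta)}{w_\rho(\boldsymbol\delta)},\qquad \alpha'(y)=\sum_{i=1}^s\rho_i(y).$$

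The total weights are at most $L$ and $s$.

Make a row a singleton piece whenever the running weight first reaches a positive multiple of $L/k$. Together with the stretches between them, these give at most $2k+1$ intervals. Each is a singleton or has weight at most $L/k$. Partition the columns likewise, with $s/k$. Let $I(x)$ and $J(y)$ denote the pieces, and put

$$N(x,y)=\mathbf 1\big\{\{x\}\times J(y)\text{ is all noncanonical}\big\}+\mathbf 1\big\{I(x)\times\{y\}\text{ is all noncanonical}\big\}.$$

This matrix has rank at most $4k+2\le d$ and vanishes on canonical bigrams.

Call a noncanonical bigram *missed* if $N(x,y)=0$. Take a rectangle containing a missed bigram. Its row interval meets $I(x)$ without containing it, and the same holds for its column interval and $J(y)$. Each rectangle has at most four such cells, and their sides are not singletons. Hence

$$\sum_{xy\text{ missed}}\alpha(x)\alpha'(y)\le4VsL/k^2 .$$

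Use the logits $\log(\rho_i(y)+\zeta)-MN(x,y)$, and let $\zeta\to0$ and $M\to\infty$. The loss in context $\boldsymbol\delta$ tends to

$$\log\Big(1+\sum_{y:\ xy\text{ missed}}\rho(y\mid\boldsymbol\delta)\big/w_\rho(\boldsymbol\delta)\Big).$$

As in App. C, there are finitely many types of context. By Jensen's inequality the limiting excess loss is at most $\log(1+4VsL/k^2)$. ∎

### D.2 From Excess Loss to Rigidity

For $F\subseteq[n]^2$, consider the tokenizer whose merges are $(a_i,b_j)$ for $(i,j)\in F$. Write $m=|F|$ and $\theta=m/n^2$, so that $V=2n+m$. The bigram $a_i\cdot b_j$ is noncanonical exactly when $(i,j)\in F$.

Let $\phi(z)=\min\{z^2,|z|\}$. The next definition adapts Valiant's (1977) matrix rigidity to log-loss.

**Definition 3.** A matrix $Z\in\mathbb R^{n\times n}$ is a **$\xi$-fit** of $F$ if

- $Z_{ij}\le-1$ on all but at most $m/100$ entries of $F$, and
- $\sum_{(i,j)\notin F}\phi(Z_{ij})\le\xi m$.

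The set $F$ is **$(r,\xi)$-rigid** if it has no $\xi$-fit of rank at most $r$.

**Lemma 3.** Let $F$ be $(d+2,\xi)$-rigid with $\xi\le1$, and let $q$ have width $d$.

(a) On the two-letter source, for every $M\ge1$, either $\mathcal E(q)\ge\xi M\theta/9$ or $\mathrm{Leak}(q)\ge e^{-M}\theta/300$.

(b) On the uniform memoryless source over the same $2n$ letters, with any stopping probability in $(0,\frac12]$, we have $\mathcal E(q)=\Omega(\xi\theta)$.

*Proof.* We write KL divergence as the sum of the nonnegative terms $p\log(p/q)-p+q$, and we use $e^z-1-z\ge\phi(z)/3$.

(a) Let $n_i$ be the number of $j$ with $(i,j)\notin F$. If $n_i>0$, set $Z_{ij}=\log(n_i\,q(b_j\mid a_i))$. Otherwise set $Z_{ij}=-M$. Every row lies in the span of the $d$ embedding coordinates, the bias and the all-ones vector, so $\operatorname{rank}Z\le d+2$.

We have $\nu(a_i)\ge n_i/(3n^2)$, and $p^\star(\cdot\mid a_i)$ is uniform on the $n_i$ permitted tokens $b_j$. Hence

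$$\mathcal E(q)\ge\frac1{9n^2}\sum_{(i,j)\notin F}\phi(Z_{ij}),\qquad \mathrm{Leak}(q)\ge\frac1{3n^2}\sum_{(i,j)\in F,\ n_i>0}e^{Z_{ij}} .$$

The matrix $Z/M$ is not a $\xi$-fit, and $\phi(z)\ge M\phi(z/M)$. So either the first sum exceeds $M\xi m$, or more than $m/100$ terms of the second exceed $e^{-M}$.

(b) Let $\pi\ge1/(4n)$ be the probability of each letter. By Proposition 1, after any context ending in $a_i$, all permitted $b_j$ have a common probability $\pi_i$. Let $\nu_i$ be the total mass of these contexts.

For $(i,j)\notin F$, every occurrence of $a_ib_j$ in the text remains a token bigram. Its expected count is $\pi^2\,\mathbb E[|\boldsymbol\sigma|+1]$, so $\nu_i\pi_i=\pi^2L\ge1/(16n^2)$.

For each $i$ with $n_i>0$, pick a context $\boldsymbol\delta_i$ ending in $a_i$ whose loss is at most the average over such contexts. Set $Z_{ij}=\log(q(b_j\mid\boldsymbol\delta_i)/\pi_i)$, and set the other rows to $-1$. Then $\operatorname{rank}Z\le d+2$ and

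$$16n^2\,\mathcal E(q)\ge\frac13\sum_{(i,j)\notin F}\phi(Z_{ij})+\sum_{(i,j)\in F,\ n_i>0}e^{Z_{ij}}\ge m\min\Big\{\frac\xi3,\frac1{100e}\Big\}.\qquad∎$$

To construct rigid sets we use two published results.

**Sign patterns** (Warren, 1968; in this form, Goldberg and Jerrum, 1995). Any $N$ real polynomials of degree at most $g$ in $k\le N$ variables realize at most $(8egN/k)^k$ patterns in $\{-,0,+\}^N$.

**Row selection** (Boutsidis et al., 2014; dual-set spectral sparsification, with the standard basis as the second set). If $U\in\mathbb R^{n\times k}$ has orthonormal columns and $k<k'\le n$, then some set $I$ of at most $k'$ rows satisfies

$$\sigma_k(U_{I\cdot})\ge\frac{1-\sqrt{k/k'}}{1+\sqrt{n/k'}} .$$

Take $k'=4k$ and $X=UU_{I\cdot}^{+}$. It follows that every matrix $Q$ with $n$ rows and rank at most $k\le n/4$ can be written as

$$Q=XQ_{I\cdot},\qquad |I|\le4k,\qquad\|X\|\le2\sqrt{n/k}.\tag{2}$$

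Here $\|\cdot\|$ is the operator norm. We write $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.

### D.3 Sparse Random Merge Lists

Exact sparse low-rank matrices can be counted through sparse row and column bases (Golovnev et al., 2018; Alon et al., 2020). We need a version of this idea that tolerates dense noise and unbounded entries.

**Lemma 4.** For every $\eta\in(0,1)$ there are $\gamma,\xi>0$ such that, for $n\le m\le n^{2-\eta}$, a uniformly random $m$-subset of $[n]^2$ is $(\gamma n,\xi)$-rigid with probability $1-o(1)$.

*Proof.* Let $\beta=\eta/72$. Choose $\gamma$ with $(8\gamma)^\beta\le1/8$, and set

$$\xi=\min\{\beta,\gamma^2/20000\},\qquad r=\lfloor\gamma n\rfloor,\qquad\lambda=\xi m/r,\qquad\chi=2/\sqrt\gamma .$$

We take $n$ large, so that $r\ge\gamma n/2$.

Call $F$ *spread* if every set of at most $8r$ rows, or of at most $8r$ columns, contains at most $\beta m$ of its entries. A union bound shows that $F$ fails to be spread with probability at most $2\cdot2^n\cdot2^m(8\gamma)^{\beta m}\le2^{1-m}$.

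Suppose that $F$ is spread and has a $\xi$-fit $Z$ of rank at most $r$. We show that $F$ is close to a member of a small family that does not depend on $F$.

*Step 1: a sparse matrix.* Let $S$ agree with $Z$ on $F$ and wherever $|Z_{ij}|>1$, and let it vanish elsewhere. It has at most $\xi m$ nonzero entries outside $F$, and $\|S-Z\|_{\mathrm F}^2\le\xi m$. By the Eckart–Young theorem, $\sum_{i>r}\sigma_i(S)^2\le\xi m$.

Write $S=Q+E$, where $Q$ is the rank-$2r$ truncation of the singular value decomposition. Then

$$\|E\|_{\mathrm F}\le\sqrt{\xi m},\qquad\|E\|=\sigma_{2r+1}(S)\le\sqrt\lambda .$$

*Step 2: reconstruction from few rows and columns.* Apply (2) to $Q$ and $Q^\top$. This gives sets $I,J$ of size at most $8r$ and matrices $X,Y$ of norm at most $\chi$ with $Q=XQ_{I\cdot}=Q_{\cdot J}Y$. In particular, $Q=XQ_{IJ}Y$. Define

$$W=S_{IJ},\qquad W^\dagger=(W^\top W+\lambda\,\mathrm{Id})^{-1}W^\top,\qquad\widehat S=S_{\cdot J}W^\dagger S_{I\cdot}.$$

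The singular value decomposition of $W$ shows that $WW^\dagger$ and $W^\dagger W$ have norm at most $1$, and that

$$\|W^\dagger\|\le\frac1{2\sqrt\lambda},\qquad\|WW^\dagger W-W\|_{\mathrm F}^2\le8r\cdot\frac\lambda4=2\xi m .$$

We have $S_{\cdot J}=XW+E_1$ and $S_{I\cdot}=WY+E_2$, where $E_1=E_{\cdot J}-XE_{IJ}$ and $E_2=E_{I\cdot}-E_{IJ}Y$. Both errors have Frobenius norm at most $2\chi\sqrt{\xi m}$ and operator norm at most $2\chi\sqrt\lambda$. Expanding,

$$\widehat S-S=X(WW^\dagger W-W)Y+XE_{IJ}Y-E+E_1W^\dagger WY+XWW^\dagger E_2+E_1W^\dagger E_2 .$$

In units of $\chi^2\sqrt{\xi m}$, the six terms have Frobenius norm at most $\sqrt2,1,1,2,2,2$. Hence $\|\widehat S-S\|_{\mathrm F}^2\le1600\,\xi m/\gamma^2$. This bound does not depend on the size of the entries of $S$.

Let $\widehat F=\{(i,j):\widehat S_{ij}<-\tfrac12\}$. An entry of $\widehat F\,\triangle\,F$ is an exceptional entry of the fit, a nonzero entry of $S$ outside $F$, or an entry with error at least $\frac12$. Thus

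$$|\widehat F\,\triangle\,F|\le\frac m{100}+\xi m+\frac{6400\,\xi m}{\gamma^2}\le\frac m2 .$$

*Step 3: counting.* The set $\widehat F$ is determined by $I$, $J$ and the entries of $S$ in those rows and columns. Since $F$ is spread, at most $k=\lfloor3\beta m\rfloor$ of these entries are nonzero. There are at most $4^n\le4^m$ choices of $I$ and $J$, and at most $n^{2k}$ choices of $k$ positions containing the nonzero entries.

Fix these choices and treat the $k$ values as variables. The sign of $\widehat S_{ij}+\frac12$ is the sign of

$$\det(W^\top W+\lambda\,\mathrm{Id})\,\big(\widehat S_{ij}+\tfrac12\big),$$

which is a polynomial of degree at most $3n$. These $n^2$ polynomials have at most $(24en^3)^k\le n^{4k}$ sign patterns. So $\widehat F$ belongs to a fixed family of at most $4^mn^{6k}\le4^mn^{\eta m/4}$ sets.

Finally, $|\widehat F|\le2m$ and $|F\cap\widehat F|\ge m/2$. For a fixed set of size at most $2m$, such an intersection has probability at most $2^m(2m/n^2)^{m/2}\le4^mn^{-\eta m/2}$. The union bound is $(16n^{-\eta/4})^m=o(1)$. ∎

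### D.4 Block-Diagonal Merge Lists

The count above spends $O(\log n)$ bits per variable, which is too much when $F$ is nearly dense. In that range we use a different family.

**Lemma 5.** There is an absolute $\gamma>0$ with the following property. Let $n=KD\ge1/\gamma$ with $D$ even. Let $\Gamma\subseteq[n]^2$ consist of $K$ diagonal blocks of size $D\times D$, and write $|\Gamma|=2m$. A uniformly random $m$-subset of $\Gamma$ is $\big(\gamma n,\gamma/\sqrt{\log(eK)}\big)$-rigid with probability at least $1-(2m+1)2^{-m}$.

*Proof.* Put $t=\sqrt{\log(eK)}$, $\xi=\gamma/t$ and $r=\lfloor\gamma n\rfloor$. Note that $nD=2m$ and $n^2=2Km$. We count the sets $F$ that have a $\xi$-fit $Z$ of rank at most $r$.

*Step 1: large entries outside the blocks.* Let $Z_\Gamma$ be the block-diagonal part of $Z$. Obtain $E$ from $Z-Z_\Gamma$ by rounding each entry toward zero to a multiple of $t$. The squared rounding error of an entry $z$ is at most $\min\{|z|,t\}^2\le t\phi(z)$. Therefore

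$$\|Z-Z_\Gamma-E\|_{\mathrm F}^2\le\gamma m .$$

The integer matrix $E/t$ has entrywise $\ell_1$ norm at most $b=\gamma m/t^2$. The number of possible $E$ is thus at most

$$2^{\lfloor b\rfloor}\binom{n^2+\lfloor b\rfloor}{\lfloor b\rfloor}\le\Big(\frac{8eKt^2}{\gamma}\Big)^{\gamma m/t^2}\le\Big(\frac{8e^2}{\gamma}\Big)^{\gamma m}.$$

*Step 2: comparing two fits.* For each $E$ that occurs, fix one fit $Z^0$ that produces it. Any other fit $Z$ producing the same $E$, possibly for a different $F$, satisfies

$$\|(Z-Z^0)-(Z_\Gamma-Z^0_\Gamma)\|_{\mathrm F}^2\le4\gamma m .$$

Here $Z-Z^0$ has rank at most $2r$. A block-diagonal matrix has a best rank-$2r$ approximation that is also block diagonal. So there is a block-diagonal $R$ of rank at most $2r$ with

$$\|Z_\Gamma-Z^0_\Gamma-R\|_{\mathrm F}^2\le4\gamma m .$$

Let $\widehat F=\{(i,j)\in\Gamma:(Z^0+R)_{ij}<-\frac12\}$. An entry of $\widehat F\,\triangle\,F$ is an exceptional entry of the fit, an entry outside $F$ with $|Z_{ij}|\ge\frac14$, or an entry with approximation error at least $\frac14$. For small $\gamma$,

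$$|\widehat F\,\triangle\,F|\le m/100+16\xi m+64\gamma m\le m/50 .$$

*Step 3: counting.* The rank of $R$ can be distributed among the blocks in at most $\binom{K+2r}{2r}\le(e/\gamma)^{4\gamma m}$ ways.

For each distribution, the $2m$ block entries of $R$ are quadratic polynomials in at most $4Dr\le8\gamma m$ variables. They yield at most $(4e/\gamma)^{8\gamma m}$ sets $\widehat F$. Each $\widehat F$ is within distance $m/50$ of at most $2^{m/4}$ subsets of $\Gamma$.

For a sufficiently small absolute $\gamma$, the product of the four counts is at most $2^m$. There are $\binom{2m}m\ge4^m/(2m+1)$ choices of $F$ in total. ∎

### D.5 Completing the Proofs

*Proof of Theorem 3.* Merging one two-letter string changes no other count and creates no new pair. Training therefore selects the $m$ most frequent strings. By symmetry, $F$ is a uniformly random $m$-subset of $[n]^2$.

Apply Lemma 4, or Lemma 5 with $K=1$. With probability $1-o(1)$, the set $F$ is $(\gamma n,\xi)$-rigid, where $\gamma$ and $\xi$ depend only on $\eta$. Take $c=\gamma/2$, so that $d+2\le\gamma n$ for large $n$. Since $m\le V\le3m$, we have $\epsilon=\Theta_\eta(\theta)$.

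Part 1 follows from Lemma 3(a) with $M=1$, together with (1). For part 2, take $M=1+9A\epsilon/(\xi\theta)=O_{\eta,A}(1)$. This excludes the first alternative in Lemma 3(a). ∎

*Proof of Theorem 4.* Proposition 1 gives $\mathcal E_d\le\log L_0$. This proves the upper bound when $\epsilon=1$, and also when $d<2s$, since then $\epsilon\ge1/(4s^2)$. In the remaining case, apply Theorem 2 with $d-s+1\ge d/2$ additional dimensions.

For the lower bounds, use the source of Lemma 3(b). It has $L\le2$ and $\mathcal E^{\mathrm{can}}_d=0$.

*First lower bound.* With $\gamma$ from Lemma 5, let

$$n_0=\max\big\{\lceil(d+2)/\gamma\rceil,\lceil\sqrt V\rceil\big\}.$$

For small $c_1$ we have $n_0\le V/8$. Set $D=2\lfloor V/(8n_0)\rfloor$, $K=\lceil n_0/D\rceil$ and $n=KD$. Then

$$\frac V{8n_0}\le D\le\frac V{4n_0}\le n_0,\qquad n_0\le n\le2n_0,\qquad K\le\frac{16n_0^2}V=O(1/\epsilon).$$

Lemma 5 provides a rigid set $F$. Its tokenizer has size $2n+nD/2\le V$, and $\theta=1/(2K)$. Lemma 3(b) gives

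$$\mathcal E_d=\Omega\Big(\frac1{K\sqrt{\log(eK)}}\Big)=\Omega\Big(\frac{\epsilon}{\sqrt{\log(e/\epsilon)}}\Big).$$

*Second lower bound.* With $\gamma$ from Lemma 4, let $n=\lceil(d+2)/\gamma\rceil$ and $m=V-2n$. The hypotheses imply $d\ge1/c_\eta$. So for small $c_\eta$, the number $n$ is large and at most $V/3$.

Then $n\le m\le V\le n^{2-\eta}$ and $\theta=\Omega_\eta(V/d^2)$. Lemmas 4 and 3(b) give $\mathcal E_d=\Omega_\eta(\epsilon)$. ∎
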